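\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\setA}{\mathbb{A}}
\newcommand{\setS}{\mathbb{S}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Temperature of a Robust Stochastic Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
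\maketitle

\begin{abstract}
The robust stochastic operators of Lu, Squillante and Wu subtract a random multiple of the action gap from the Bellman target. We ask which policy $Q$-learning follows in the long run when this multiplier has mean one and the learning rate $\alpha$ is a small constant. Between two nearly tied, equally sampled actions of a finite MDP, the limiting law of the greedy policy is exactly a Boltzmann distribution. Its temperature is proportional to $\alpha$ and to the standard deviation of the multiplier. With synchronous updates and arbitrary ties, the greedy policy is distributed as the optimal policy for logistically perturbed rewards. In both cases we also obtain the overestimation of the value explicitly. It is $O(\alpha)$ even at ties, where that of ordinary $Q$-learning can be of order $\sqrt{\alpha}$.
\end{abstract}

\section{Introduction}

Value-based reinforcement learning chooses actions by comparing noisy estimates. With a constant learning rate the noise never dies out, so the greedy policy remains random however long the algorithm runs. This matters most where two actions have nearly the same value. There the agent often picks the worse one, and the maximum in the Bellman operator turns the noise into overestimation.

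Farahmand~\cite{Fara11} related performance loss to the size of the action gap. Bellemare et al.~\cite{Bell16} then studied operators that widen the gap and preserve optimality. These include Baird's advantage learning~\cite{Baird99}, which subtracts a fixed fraction $\beta<1$ of the current gap from the Bellman target. Lu, Squillante and Wu~\cite{LSW} replaced this fraction by independent random variables $\beta_k$ with mean at most one, and called the result a robust stochastic operator (RSO). In their experiments the best choice was the uniform distribution on $[0,2)$, whose mean is exactly one.

Their theory concerns exact backups, and it leaves open what the random multiplier does to the decisions of an agent that learns from samples. We therefore ask: \emph{what is the long-run distribution of the greedy policy under a mean-one RSO?} The update contains no exponential and no entropy term. Nevertheless, for two nearly tied policies with values $v_1$ and $v_2$, the answer as the learning rate $\alpha$ tends to zero is
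\[
\pr[\text{policy $j$ is greedy}]=\frac{\ee^{v_j/\tau}}{\ee^{v_1/\tau}+\ee^{v_2/\tau}},
\qquad \tau=\frac{\alpha\, s\,\sigma_{12}}{\pi}.
\]
Here $s$ is the standard deviation of $\beta_k$, and $\sigma_{12}$ measures the sampling noise in the comparison of the two policies. Choosing the distribution of $\beta_k$ thus amounts to choosing a temperature.

The closest earlier results concern the steady state of ordinary $Q$-learning. Zhang, Huo, Chen and Xie~\cite{ZHCX} prove that its fluctuations have a limit law on the scale $\sqrt\alpha$, and that ties can produce a bias of that order. Zhang and Xie~\cite{ZX26} extend this to Markovian data. These theorems require a contractive mean operator, and at ties they give no formula for the limit. The mean of a mean-one RSO has no fixed point once some action is suboptimal, so it lies outside that theory. Deterministic gap-increasing operators are known to average their errors over iterations~\cite{Azar12,Koz19}, and our starting identity is a version of this idea combined with reward shaping~\cite{Ng99}. Boltzmann operators~\cite{AsaLit17} and randomly perturbed rewards~\cite{Osb16} have been built into algorithms on purpose. In our setting the Boltzmann law and the perturbed rewards are consequences of the dynamics.

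We also rely on classical probability. Random multipliers produce heavy tails~\cite{Kes73}. The scalar diffusion that we arrive at has a known Pearson type IV law~\cite{Paul93,ADY97,MY05}, and the logistic law is a known scale mixture of Gaussians~\cite{AM74}. The identities for Brownian functionals that we derive on the way are close relatives of those in~\cite{ADY97,BPY01}, and we claim no novelty for them. Our contribution is to show that they govern the steady state of this nonlinear algorithm in a general finite MDP, and to read off the policy and the value.

We prove three theorems. The first shows that the long-run bias is $O(\alpha)$ whatever the ties, and it identifies the law of the gaps of suboptimal actions. The second is the Boltzmann law, together with a closed form for the mean value estimate. Both allow synchronous updates as well as single-entry updates with independent sampling. The third determines the policy and the value for any pattern of ties under synchronous updates. We then evaluate the formulas on examples and compare them with deterministic operators. All proofs are in Appendix~\ref{app}.

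\section{Preliminaries}

Let $\cM=(\setX,\setA,P,R,\gamma)$ be a Markov decision process (MDP) with finitely many states and actions and with $\gamma\in[0,1)$. We write $i=(x,a)$ for an element of $\setS=\setX\times\setA$. Products and quotients of vectors are entrywise, a function of the state is also regarded as a function on $\setS$, and $\|\cdot\|$ is the maximum norm. Deterministic policies are denoted by $f$, which keeps $\pi$ free for the number.

Let $V^*$ and $Q^*$ be the optimal value functions. Put $\Delta=V^*-Q^*$, let $\setS^*=\{i:\Delta(i)=0\}$ be the set of optimal pairs, and let $\Pi^*$ be the set of deterministic optimal policies. Let $\mu_f^x(i)$ be the expected discounted number of visits to $i$ under $f$ from $x$. For $z\in\Reals^{\setS^*}$, let $\cM^*(z)$ be the MDP that keeps only the optimal pairs and gives them the rewards $z$. Its optimal value function is
\[
F_*(z)(x)=\max_{f\in\Pi^*}\ip{\mu^x_f}{z}.
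\]

To describe near ties, we fix $h\in\Reals^{\setS}$ and run the algorithm with learning rate $\alpha$ on the MDP $\cM_\alpha$ with rewards $R+\alpha h$. The case $h=0$ is that of a fixed MDP. The symbols $V^*,Q^*,\Delta,\setS^*,\Pi^*$ always refer to $\cM$. A policy $f\in\Pi^*$ has the value $V^*(x)+\alpha\ip{\mu_f^x}{h}$ in $\cM_\alpha$.

For a table $Q_k$, let $V_k(x)=\max_aQ_k(x,a)$, let $G_k=V_k-Q_k$ be the action gap, and let $f_k$ be a greedy policy. The RSO of~\cite{LSW} is
\[
\cT_{\beta_k}Q_k=R+\gamma PV_k-\beta_kG_k .
\]
We study its sampled form, started from any fixed table:
\begin{equation}\label{eq:alg}
Q_{k+1}(i)=Q_k(i)+\alpha I_k(i)\big[r_k(i)+\alpha h(i)+\gamma V_k(x'_k(i))-\beta_kG_k(i)-Q_k(i)\big].
\end{equation}
The following three sequences are i.i.d.\ in $k$ and independent of one another. Their laws do not depend on $\alpha$.
\begin{itemize}
\item The multipliers $\beta_k$ are nonnegative and bounded, with mean $1$ and variance $s^2>0$.
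\item The samples $(r_k(i),x_k'(i))$ are independent across $i$. The reward $r_k(i)$ is bounded with mean $R(i)$, and $x'_k(i)\sim P(\cdot\,|\,i)$.
\item The vectors $I_k\in\{0,1\}^{\setS}$ select the entries to update. Updates are either \emph{synchronous}, with $I_k\equiv1$ and $d\equiv1$, or \emph{asynchronous}, with one entry $i$ selected with probability $d(i)>0$.
\end{itemize}
Finally, define the running average and the sampling variances
\[
\bar V_k=\frac1k\sum_{j<k}V_j,\qquad
\sigma^2(i)=\var\big[r_k(i)+\gamma V^*(x'_k(i))\big],\qquad
\Sigma=\diag\big(\sigma^2(i)/d(i)\big)_{i\in\setS^*}.
\]

\section{Robust Stochastic Operators in the Long Run}

Our results let the number of iterations tend to infinity first and the learning rate tend to zero afterwards. We need two definitions.

\begin{definition}
For quantities $u_k$ that depend on $\alpha$, we write $\Lim u_k=u$ if
\[
\lim_{\alpha\downarrow0}\;\limsup_{k\to\infty}\|u_k-u\|=0 .
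\]
Random vectors $u_k$ have the \emph{long-run law} $\nu$ if $\Lim\ex\varphi(u_k)=\int\varphi\,\dd\nu$ for all bounded Lipschitz $\varphi$.
\end{definition}

\begin{definition}
Let $\ell$ be a standard logistic variable, so that $\pr[\ell\le u]=1/(1+\ee^{-u})$. A random vector $\Lambda$ is \emph{logistic with shape $\Sigma$} if $\ip{c}{\Lambda}$ has the law of $\sqrt{\ip{c}{\Sigma c}}\;\ell$ for every vector $c$.
\end{definition}

The second definition determines the law of $\Lambda$ by the Cram\'er--Wold theorem. Such a vector exists, and it is a Gaussian vector multiplied by an independent scalar (see~\cite{AM74} or Appendix~\ref{app:sync}).

We begin with the scales of the problem.

\begin{theorem}\label{thm:scales}
The following hold for synchronous and for asynchronous updates, with any pattern of ties.
\begin{enumerate}
\item[(a)] For every $q$, $\;\limsup_k\pr[\,G_k(i)=0\text{ for some }i\notin\setS^*]=O(\alpha^q)$.
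\item[(b)] $\limsup_k\|\ex\bar V_k-V^*\|=O(\alpha)$.
\item[(c)] For $i\notin\setS^*$, the long-run law of $\alpha G_k(i)$ is that of $2\Delta(i)/(s^2\mathcal E)$, where $\mathcal E$ is exponential with mean one.
\end{enumerate}
\end{theorem}

Part (b) removes the bias of order $\sqrt\alpha$ found in~\cite{ZHCX,ZX26}, with a single table and no extrapolation. By part (c), the gaps of suboptimal actions are of order $1/\alpha$ and their limit law has infinite mean. Part (a) confines the greedy policy to $\Pi^*$. It remains to find out how the algorithm chooses within $\Pi^*$.

Suppose first that $\Pi^*$ has two elements $f^1$ and $f^2$. They then differ at a single state $x_0$. Put $i_j=(x_0,f^j(x_0))$ and $c=\mu^{x_0}_{f^1}-\mu^{x_0}_{f^2}$, and let $v_j$ be the value of $f^j$ at $x_0$ in $\cM_\alpha$.

\begin{theorem}\label{thm:boltz}
Let updates be synchronous or asynchronous, with $\Pi^*=\{f^1,f^2\}$ and $d(i_1)=d(i_2)=d_0$. Define
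\[
\sigma_{12}^2=d_0\sum_{i\in\setS^*}\frac{c(i)^2\sigma^2(i)}{d(i)},\qquad \tau=\frac{\alpha\,s\,\sigma_{12}}{\pi},
\]
and suppose that $\sigma_{12}>0$. Then
\begin{equation}\label{eq:boltz}
\Lim\pr[f_k=f^j]=\frac{\ee^{v_j/\tau}}{\ee^{v_1/\tau}+\ee^{v_2/\tau}},\qquad j=1,2,
\end{equation}
where the right side does not depend on $\alpha$. Moreover,
\begin{equation}\label{eq:coth}
\limsup_{k\to\infty}\Big|\,\ex\bar V_k(x_0)-\frac{v_1+v_2}{2}-\frac{v_1-v_2}{2}\coth\frac{v_1-v_2}{\tau}\,\Big|=o(\alpha),
\end{equation}
where the term containing $\coth$ is read as $\tau/2$ if $v_1=v_2$.
\end{theorem}

The same temperature governs the policy and the value. To first order, the estimate exceeds $\max(v_1,v_2)$ by $\tau/2$ at an exact tie. The excess falls off exponentially as the two values separate.

With synchronous updates, all entries share one multiplier, as in the original definition of the RSO. In that case we can treat any number of ties at any number of states.

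\begin{theorem}\label{thm:sync}
Let updates be synchronous, and let $\Lambda$ and $\Lambda'$ be independent logistic vectors with shape $\Sigma$. Then
\begin{equation}\label{eq:syncvalue}
\Lim\frac{\ex\bar V_k-V^*}{\alpha}=\ex F_*\Big(h+\frac s\pi\cdot\frac{\Lambda+\Lambda'}{2}\Big).
\end{equation}
Suppose also that $\sigma(x,a)>0$ whenever $a$ is one of several optimal actions at $x$. Then, for $f\in\Pi^*$,
\begin{equation}\label{eq:syncpolicy}
\Lim\pr[f_k=f]=\pr\Big[f\text{ is optimal in }\cM^*\Big(h+\frac s\pi\Lambda\Big)\Big].
\end{equation}
\end{theorem}

The agent therefore acts as if it had added logistic noise of scale $\alpha s\sigma(i)/\pi$ to each reward and had solved the resulting MDP exactly. Its mean value estimate corresponds to a smaller perturbation, namely the average of two independent copies of that noise. Every comparison between two perturbed policy values is logistic. With three or more optimal policies, \eqref{eq:syncpolicy} is a scale mixture of Gaussian choice models, and we do not claim that it is a softmax.

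\section{Examples}

The examples below are calculations, and we report no simulations. The first two have one state, synchronous updates and a common reward variance $\sigma^2>0$.

\subsection{Two Nearly Tied Actions}
Let $\gamma=0$ and let the two mean rewards differ by $\alpha\delta>0$. For $\beta_k$ uniform on $[0,2)$ we have $s^2=1/3$, so that $\tau=\alpha\sigma\sqrt{2/3}/\pi\approx0.26\,\alpha\sigma$. If $\delta=\sigma$, the better action is greedy with limiting probability about $0.98$.

Now replace $\beta_k$ by a constant $\beta\in[0,1)$. This covers the Bellman operator and advantage learning. The difference $D_k$ of the two entries satisfies
\[
D_{k+1}=(1-\alpha(1-\beta))D_k+\alpha\big(\alpha\delta+r_k(1)-r_k(2)\big).
\]
Its stationary mean is of order $\alpha$ and its standard deviation is of order $\sqrt\alpha$. By the central limit theorem, the better action is greedy with limiting probability $1/2$. The RSO thus resolves differences of order $\alpha$, whereas each of these operators needs a difference of order $\sqrt\alpha$.

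\subsection{Many Tied Actions}
Let $h=0$ and $\gamma\in[0,1)$, and let all $m$ actions be tied. Write $g_m$ for the expected maximum of $m$ independent standard Gaussians. The vector $(\Lambda+\Lambda')/(2\sigma)$ is a standard Gaussian vector times an independent scalar. That scalar has mean $\sqrt{\pi/2}$, because $\ex(\ell+\ell')^+=1$ by~\eqref{eq:call}. Hence~\eqref{eq:syncvalue} gives the overestimation
\[
(1+o(1))\;\frac{\alpha s}{\sqrt{2\pi}}\cdot\frac{\sigma g_m}{1-\gamma}.
\]
For a constant $\beta<1$, taking stationary expectations in~\eqref{eq:alg} gives $(1-\gamma)\ex[V_k-V^*]=(1-\beta)\ex G_k$. Up to a common shift, the entries are independent autoregressions with variance asymptotic to $\alpha\sigma^2/(2(1-\beta))$. The overestimation is therefore
\[
(1+o(1))\;\sqrt{\frac{\alpha(1-\beta)}{2}}\cdot\frac{\sigma g_m}{1-\gamma}.
\]

\subsection{Choice of the Multiplier}
Among mean-one multipliers, only the variance survives in the limit. Increasing it makes the worse policy more likely in~\eqref{eq:boltz}, raises the bias in~\eqref{eq:coth}, and makes the gaps in Theorem~\ref{thm:scales}(c) stochastically smaller. Lu et al.\ argue that more variable multipliers give larger gaps. Their comparison of gaps concerns a limit inferior under exact backups, and for the long-run law the order is the opposite one.

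The gain over advantage learning therefore comes from the mean of the multiplier. The variance makes the algorithm forget. In the first example, the choice $\beta_k\equiv1$ turns $D_k$ into a random walk, which eventually selects the better action but weights its oldest sample as much as its newest. With a random multiplier, the weight of a sample decays at the exponential rate $-\ex\log(1-\alpha+\alpha\beta_k)\sim\alpha^2s^2/2$ per update.

\section{Conclusions}

A mean-one robust stochastic operator gives $Q$-learning a temperature. We computed it and showed that it determines both the long-run law of the greedy policy and the overestimation of the value. The results are asymptotic in the learning rate and assume that the updated entries are chosen independently of the table. They do not cover the $\epsilon$-greedy trajectories used in the experiments of~\cite{LSW}. For asynchronous updates with several ties, Theorem~\ref{thm:scales} holds and the limiting diffusion is~\eqref{eq:sde} below, but we have no formula for its stationary law.

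\appendix
\section{Proofs of Theoretical Results}\label{app}

Throughout, $\alpha$ is small enough that $\alpha\le1$ and $\alpha|\beta_k-1|\le1/2$. Constants $C$ may depend on the model, on the initial table, and on the parameters $q$ and $T$ below, but not on $\alpha$ or $k$. We write $\ex_k$ and $\pr_k$ for conditioning on the history before update $k$.

The gaps move on the time scale $\alpha^{-2}$, so we work with \emph{blocks} of $n=\lfloor T/\alpha^2\rfloor$ consecutive updates. Inside a block we relabel the iterates $0,\dots,n$. For a quantity attached to a block, $\limsup$ and $\Lim$ send the start of the block to infinity.

\subsection{Proof of Theorem~\ref{thm:scales}}

\paragraph{Step 1: the table solves an auxiliary MDP exactly.}
Put $\theta_k=(\beta_k-1)I_k$ and $\rho_k=1+\alpha\theta_k$. Then $\ex\theta_k=0$ and $\rho_k\in[\frac12,\frac32]^{\setS}$. With
$\chi_k(i)=r_k(i)+\alpha h(i)+\gamma V_k(x_k'(i))-V_k(x)$, the update~\eqref{eq:alg} reads
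\begin{equation}\label{eq:upd}
Q_{k+1}=Q_k+\alpha I_k\chi_k-\alpha\theta_kG_k=V_k+\alpha I_k\chi_k-\rho_kG_k .
\end{equation}
The vector $\rho_kG_k$ is nonnegative and vanishes at greedy pairs. Hence $V_{k+1}(x)$ lies between the smallest and the largest of the numbers $V_k(x)+\alpha(I_k\chi_k)(x,a)$. Each of these is a convex combination of $V_k(x)$ and $r_k+\alpha h+\gamma V_k(x_k')$. By induction, $e_k=V_k-V^*$ satisfies $\|e_k\|\le C$ on every path.

For $u\in\Reals^{\setX}$ let $Lu(x,a)=u(x)-\gamma(Pu)(x,a)$. Telescoping gives $\ip{\mu_f^x}{Lu}=u(x)$. Let $\cC$ be the set of $y\in\Reals^\setS$ with $\max_ay(x,a)=0$ for every $x$. The condition $z-Lu\in\cC$ is the Bellman equation for $u$ with rewards $z$. Every $z$ therefore has a unique decomposition
\begin{equation}\label{eq:dec}
z=\Gamma(z)+LF(z),\qquad \Gamma(z)\in\cC,
\end{equation}
in which $F(z)$ is the optimal value function. Both maps are Lipschitz and positively homogeneous, and $\Gamma(z+Lu)=\Gamma(z)$ and $F(z+Lu)=F(z)+u$. The same facts hold on $\setS^*$, with maps $\Gamma_*$ and $F_*$.

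Let $Y_k=-G_k/d\in\cC$. We have $I_k\chi_k/d=-\Delta+\alpha h-Le_k+\xi_k$, where $\ex_k\xi_k=0$ and $\|\xi_k\|\le C$. On a block, define $\varepsilon_k=(e_0-e_k)/d$ and $U_k=\alpha\sum_{j<k}e_j$, and let
\[
Z_0=Y_0,\qquad Z_{k+1}=Z_k+\alpha(-\Delta+\alpha h+\xi_k+\theta_kY_k).
\]
Substitute $Q_k=V^*+e_k+dY_k$ into~\eqref{eq:upd}, divide by $d$ and sum. This gives
\begin{equation}\label{eq:rep}
Z_k+\varepsilon_k=Y_k+LU_k,\qquad\text{so that}\qquad Y_k=\Gamma(Z_k+\varepsilon_k).
\end{equation}

\paragraph{Step 2: comparison with a chain without sampling noise.}
\begin{lemma}\label{lem:gron}
Let $D_{k+1}=D_k+\alpha^2g+\alpha M_k$, where $g$ is deterministic and the $M_k$ are martingale differences with $\|M_k\|\le C\|D_k\|+\eta_k$. Write $|\cdot|_q=(\ex\|\cdot\|^q)^{1/q}$ with $q\ge2$. Then
\[
\max_{k\le n}|D_k|_q\le C\big(|D_0|_q+\|g\|+\max_{k<n}|\eta_k|_q\big).
\]
The same holds with $\ex_0$ in place of $\ex$.
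\end{lemma}
\begin{proof}
The inequalities of Burkholder and Minkowski give $|\sum_{j<k}M_j|_q^2\le C\sum_{j<k}|M_j|_q^2$. Thus
$|D_k|_q^2\le C(|D_0|_q^2+\|g\|^2)+C\alpha^2\sum_{j<k}(|D_j|_q^2+|\eta_j|_q^2)$. Since $n\alpha^2\le T$, Gronwall's inequality finishes the proof.
\end{proof}

Given $y\in\cC$, chosen at the start of the block, define $z_0=y$, $y_k=\Gamma(z_k)$ and $z_{k+1}=z_k+\alpha(-\Delta+\theta_ky_k)$. By~\eqref{eq:dec}, $y_{k+1}=\Gamma(\rho_ky_k-\alpha\Delta)$. By~\eqref{eq:rep}, $\|Y_k-y_k\|\le C\|Z_k-z_k\|+C$. Lemma~\ref{lem:gron} applied to $Z_k-z_k$ therefore yields
\begin{equation}\label{eq:comp}
\big(\ex_0\|Y_n-y_n\|^q\big)^{1/q}\le C(1+\|Y_0-y\|).
\end{equation}
Suppose that $y$ vanishes on the pairs used by some $f\in\Pi^*$. Then $\rho_0y-\alpha\Delta$ is nonpositive and vanishes on the same pairs, so it lies in $\cC$. By induction,
\begin{equation}\label{eq:expl}
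y_n=\Big(\prod_{k<n}\rho_k\Big)y-\alpha\Delta w_n,\qquad w_n=\sum_{j<n}\;\prod_{j<k<n}\rho_k .
\end{equation}

For general $y$ we use the functional $\Psi_f(y)=-\ip{\mu_f}{y}$, where $f\in\Pi^*$ and $\mu_f=\sum_x\mu_f^x$. It is nonnegative on $\cC$. The weights $\mu_f$ are at least $1$ on the pairs used by $f$ and vanish elsewhere. We have $\Psi_f(\Gamma(z))=\Psi_f(z)+\sum_xF(z)(x)$. Also $F(z)\le0$ for $z\le0$, and $\ip{\mu_f}{\Delta}=0$. Therefore
\[
\Psi_f(y_{k+1})\le\Psi_f(\rho_ky_k)=\Psi_f(y_k)\big(1+\alpha\ip{p_k}{\theta_k}\big),
\]
where $p_k$ is the probability vector proportional to $-\mu_fy_k$ (arbitrary if that vector is zero). The variable $\ip{p_k}{\theta_k}$ has conditional mean zero. Its conditional variance is at least $s^2\ip{p_k}{d}^2\ge s^2d_{\min}^2$. Now use $\sqrt{1+u}\le1+u/2-u^2/16$ for $|u|\le1/2$. For $T=1$ we obtain
\begin{equation}\label{eq:contr}
\ex_0\sqrt{\Psi_f(y_n)}\le\big(1-\alpha^2s^2d_{\min}^2/16\big)^n\sqrt{\Psi_f(y)}\le\kappa\sqrt{\Psi_f(y)},
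\end{equation}
with $\kappa<1$ independent of $\alpha$. Taking $y=Y_0$ and using~\eqref{eq:comp} gives $\ex\sqrt{\Psi_f(Y_n)}\le\kappa\,\ex\sqrt{\Psi_f(Y_0)}+C$. Each iterate is a bounded random variable, so we may iterate this over blocks. Every optimal pair is used by some $f\in\Pi^*$. Writing $Y_k^*$ for the restriction of $Y_k$ to $\setS^*$, we conclude that
\begin{equation}\label{eq:tight}
\limsup_k\ex\sqrt{\|Y_k^*\|}\le C .
\end{equation}

\paragraph{Step 3: proof of (a).}
Let $T=1$ and $q\ge2$. Let $\cB_k$ be the event in (a) and put $\Psi=\min_{f\in\Pi^*}\Psi_f$. Outside $\cB_k$ we have $\Psi(Y_k)=0$. Define
\[
b=\limsup_k\pr[\cB_k],\qquad m=\limsup_k\ex\sqrt{\Psi(Y_k)}<\infty .
\]
We bound each of these numbers in terms of the other.

First take $y=Y_0$. Inequality~\eqref{eq:contr} also holds for $\Psi$, as one sees by choosing the minimizing $f$ at time $0$. Moreover
$\sqrt{\Psi(Y_n)}\le\sqrt{\Psi(y_n)}+C\one_{\cB_n}\|Y_n-y_n\|^{1/2}$.
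H\"older's inequality and~\eqref{eq:comp} give $m\le\kappa m+Cb^{1-1/(2q)}$, and hence
\begin{equation}\label{eq:mb}
m\le Cb^{1-1/(2q)} .
\end{equation}

Next let $f$ attain $\Psi(Y_0)$, and obtain $y$ from $Y_0$ by setting the entries used by $f$ to zero. Then $\|Y_0-y\|\le\Psi(Y_0)$, and~\eqref{eq:expl} applies. On $\cB_n$ there is an $i\notin\setS^*$ with $Y_n(i)=0$, whereas $y_n(i)\le-\alpha\Delta(i)w_n(i)$. Since $\alpha n\ge1/(2\alpha)$,
\[
\one_{\cB_n}\le C\alpha\,\|Y_n-y_n\|\,\|n/w_n\| .
\]
Taylor's formula gives $\ex\rho_k(i)^{-2q}\le1+C\alpha^2$. By Jensen's inequality for the average $w_n/n$, it follows that $\ex_0(n/w_n(i))^{2q}\le(1+C\alpha^2)^n\le C$. Raise the last display to the power $q$, and apply Cauchy--Schwarz and~\eqref{eq:comp} with exponent $2q$. The result is
\[
\pr_0[\cB_n]\le\min\big\{1,\;C\alpha^q(1+\Psi(Y_0))^q\big\}\le C\alpha^q+C\sqrt{\alpha\Psi(Y_0)} .
\]
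With~\eqref{eq:mb} this gives $b\le C\alpha^q+C\alpha^{1/2}b^{1-1/(2q)}$. One of the two terms is at least $b/2$, and in either case $b=O(\alpha^q)$.

\paragraph{Step 4: the value error is small.}
The next lemma uses a high power as a Lyapunov function, in the manner of~\cite{BS97}.

\begin{lemma}\label{lem:lyap}
Let $u_k\ge0$ be adapted vectors with at most $|\setS|$ coordinates. Suppose that $\|u_k\|\le C$, that $u_{k+1}\le(u_k+\alpha\zeta_k)^+$ with $\|\zeta_k\|\le C$, and that
\[
\ex_k\zeta_k(j)\le d_k(j)\big(\gamma\|u_k\|-u_k(j)\big)+\eta_k,
\]
where $d_k(j)\in[d_{\min},1]$ and $\eta_k\ge0$. Choose $p\ge3$ with $|\setS|\gamma^p\le d_{\min}(1-\gamma)/2$. Then
$\limsup_k\ex\|u_k\|^p\le C(\alpha+\limsup_k\ex\eta_k)$.
\end{lemma}
\begin{proof}
Consider $\sum_jd_k(j)u_k(j)^{p-1}(\gamma\|u_k\|-u_k(j))$. A largest coordinate contributes at most $-d_{\min}(1-\gamma)\|u_k\|^p$, and every other coordinate at most $\gamma^p\|u_k\|^p$. For $\Phi_k=\sum_ju_k(j)^p$, Taylor's formula then gives $\ex_k\Phi_{k+1}\le(1-\alpha/C)\Phi_k+C\alpha\eta_k+C\alpha^2$. Take expectations and iterate.
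\end{proof}

We apply the lemma twice. For $u_k=(Q_k-Q^*)^+$, drop the term $-\beta_kG_k\le0$ from~\eqref{eq:alg} and take
\[
\zeta_k=I_k\big(r_k+\alpha h+\gamma V_k(x_k')-Q^*-u_k\big).
\]
Its conditional mean is $d(\alpha h+\gamma Pe_k-u_k)$, and $e_k\le\|u_k\|$. So $\eta_k=\alpha\|h\|$ is admissible. For $u_k=(-e_k)^+$, use $V_{k+1}(x)\ge Q_{k+1}(i)$ at $i=(x,f_k(x))$ and take
\[
\zeta_k(x)=-I_k(i)\big(r_k(i)+\alpha h(i)+\gamma V_k(x'_k(i))-V^*(x)+u_k(x)\big).
\]
Its conditional mean is $d(i)(\Delta(i)-\alpha h(i)-\gamma Pe_k(i)-u_k(x))$. So $\eta_k=\alpha\|h\|+\|\Delta\|\one_{\cB_k}$ is admissible. By part (a), $\limsup_k\ex\|e_k\|^p\le C\alpha$, and in particular
\begin{equation}\label{eq:esmall}
\Lim\ex\|e_k\|^2=0 .
\end{equation}

\paragraph{Step 5: reduction to the optimal pairs, and proof of (b).}
In this step all vectors indexed by pairs are restricted to $\setS^*$. Let
\[
\hat\xi_k(i)=I_k(i)\big(r_k(i)+\gamma V^*(x_k'(i))-V^*(x)\big)/d(i).
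\]
These vectors are i.i.d.\ and centered, have covariance $\Sigma$, and are uncorrelated with $\theta_k$. They satisfy $\|\xi_k-\hat\xi_k\|\le C(\alpha+\|e_k\|)$. On a block with any $T$, define the Markov chain
\begin{equation}\label{eq:euler}
\hat Z_0=Y_0^*,\qquad\hat Z_{k+1}=\hat Z_k+\alpha^2h+\alpha\big(\hat\xi_k+\theta_k\Gamma_*(\hat Z_k)\big).
\end{equation}
Let $J$ be the first $k\ge0$ at which $\cB_k$ occurs. Part (a) with $q=4$ and a union bound give $\limsup\pr[J\le n]=O(\alpha^2)$. For $k<J$, the vector $Y_k^*$ has maximum zero at each state. So~\eqref{eq:rep} and uniqueness of the decomposition give $Y_k^*=\Gamma_*(Z_k+\varepsilon_k)$ and $U_k=F_*(Z_k+\varepsilon_k)$. Apply Lemma~\ref{lem:gron} to $Z_{k\wedge J}-\hat Z_{k\wedge J}$, with $q=2$, $g=0$ and $\eta_k=C(\alpha+\|e_0\|+\|e_k\|)$. By~\eqref{eq:esmall},
\begin{equation}\label{eq:red}
\Lim\ex\Big[\one_{\{J>n\}}\big(\|Y_n^*-\Gamma_*(\hat Z_n)\|+\|U_n-F_*(\hat Z_n)\|\big)\Big]=0 .
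\end{equation}

Now let $T=1$ and start~\eqref{eq:euler} from an arbitrary $z$. If $h$ and $\hat\xi_k$ are deleted, the chain becomes $LF_*(z)+(\prod_{j<k}\rho_j)\Gamma_*(z)$, along which $F_*$ is constant. Comparing the two chains by Lemma~\ref{lem:gron} gives
\begin{equation}\label{eq:ui}
\ex\big[\|F_*(\hat Z_n)-F_*(z)\|^2\,\big|\,\hat Z_0=z\big]\le C\qquad\text{uniformly in $z$}.
\end{equation}
This uniformity is what allows us to compute means in spite of the heavy tails. In particular, the function $\phi_\alpha(z)=\ex[F_*(\hat Z_n)-F_*(z)\,|\,\hat Z_0=z]$ is bounded by $C$.

On $\{J>n\}$ we have $F_*(\hat Z_0)=0$. The event $\{J\le n\}$ contributes $O(\alpha)$ to $\ex U_n$ in the limit superior, because $\|U_n\|\le C/\alpha$. It also contributes $O(\alpha)$ to $\ex[F_*(\hat Z_n)-F_*(\hat Z_0)]$, by~\eqref{eq:ui} and Cauchy--Schwarz. Hence~\eqref{eq:red} implies
\begin{equation}\label{eq:bias}
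\Lim\big(\ex U_n-\ex\phi_\alpha(Y_0^*)\big)=0 .
\end{equation}
Up to a term that vanishes as $k\to\infty$, the quantity $(\ex\bar V_k-V^*)/\alpha$ is the average of $\ex U_n/(n\alpha^2)$ over the consecutive blocks before $k$. Since $n\alpha^2\to1$, part (b) follows.

\paragraph{Step 6: proof of (c).}
We use two standard facts, here and in the remaining proofs.

The first is diffusion approximation~\cite[Chapter~7, Corollary~4.2]{EK86}. Let $\zeta_{k+1}=\zeta_k+\alpha^2g+\alpha K(\zeta_k)\omega_k$, where $K$ is a Lipschitz matrix-valued function and the $\omega_k$ are i.i.d., bounded and centered. Suppose that $\zeta_0\to z$ as $\alpha\to0$. Then $\zeta_n$ converges in law to the value at time $T$ of the solution of $\dd\zeta=g\,\dd t+K(\zeta)\,\dd\Omega$ started at $z$. Here $\Omega$ is a Brownian motion with the covariance of $\omega_k$. Expectations of bounded continuous functions therefore converge uniformly over compact sets of starting points.

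The second concerns the linear equation
\begin{equation}\label{eq:lin}
\dd\tilde X=g\,\dd t+\Sigma^{1/2}\dd W+\varsigma\tilde X\,\dd B ,
\end{equation}
where $\varsigma>0$, $\Sigma$ is any covariance matrix, and $W,B$ are independent standard Brownian motions with $B$ scalar. Put
\[
H_t=\ee^{\varsigma B_t-\varsigma^2t/2},\qquad A_t=\int_0^tH_u\,\dd u,\qquad S_t=\frac1{A_t}\Big(\int_0^tH_u^2\,\dd u\Big)^{1/2}.
\]
The solution is $\tilde X_t=H_t\tilde X_0+H_t\int_0^tH_u^{-1}(g\,\dd u+\Sigma^{1/2}\dd W_u)$. Condition on $B$ and reverse time. This shows that
\begin{equation}\label{eq:linlaw}
\tilde X_t-H_t\tilde X_0\;\overset{\text{law}}{=}\;A_t\big(g+S_t\Sigma^{1/2}N\big),
\end{equation}
with $N$ standard Gaussian and independent of $B$. Almost surely $H_t\to0$ exponentially fast. So $\tilde X_t$ converges in law to $\tilde X_\infty=A_\infty(g+S_\infty\Sigma^{1/2}N)$, uniformly over compact sets of starting points. The limit law is invariant, by the Feller property. Dufresne's identity~\cite{Duf90} states that $A_\infty$ has the law of $2/(\varsigma^2\mathcal E)$.

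Fix $i\notin\setS^*$ and put $\zeta_k=-\alpha Y_k(i)$. Let $T=1$ and apply Lemma~\ref{lem:gron} to $Z_k-(\prod_{j<k}\rho_j)Y_0$, with $g=h-\Delta/\alpha$. This gives $\ex\|Y_n-(\prod_{j<n}\rho_j)Y_0\|^2\le C/\alpha^2$. As in~\eqref{eq:contr}, we deduce $\ex\sqrt{\zeta_n}\le\kappa\,\ex\sqrt{\zeta_0}+C$, so that $\limsup_k\ex\sqrt{\zeta_k}\le C$.

Now let $T$ be arbitrary. Outside $\cB_0$, both~\eqref{eq:comp} and~\eqref{eq:expl} apply with $y=Y_0$. Thus $\zeta_n$ is within $O(\alpha)$ in $L^2$ of the $n$th term of the recursion $\zeta\mapsto\zeta+\alpha^2\Delta(i)+\alpha\theta_k(i)\zeta$ started at $\zeta_0$. The diffusion limit of this recursion is~\eqref{eq:lin} with $g=\Delta(i)$, $\Sigma=0$ and $\varsigma^2=s^2d(i)$. Given $\epsilon>0$ and a bounded Lipschitz test function, choose a compact set that contains $\zeta_0$ with long-run probability at least $1-\epsilon$ for all small $\alpha$. Then choose $T$ so that, from this set, the expectation of the test function under the diffusion is within $\epsilon$ of its limit. Finally let $\alpha\to0$ and $\epsilon\to0$. The long-run law of $\zeta_k$ is that of $\Delta(i)A_\infty$. Since $\alpha G_k(i)=d(i)\zeta_k$, part (c) follows. \qed

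\subsection{Proof of Theorem~\ref{thm:boltz}}

The diffusion limit of~\eqref{eq:euler} is
\begin{equation}\label{eq:sde}
\dd X=h\,\dd t+\Sigma^{1/2}\dd W+\Gamma_*(X)\,\dd\Theta .
\end{equation}
Here $\Theta$ is a Brownian motion in $\Reals^{\setS^*}$ that is independent of $W$ and has the covariance of $\theta_k$. Its $i$th coordinate has variance $s^2d(i)$ per unit time. Write $\ex^z$ for expectation with starting point $z$, and put $\phi(z)=\ex^zF_*(X_1)-F_*(z)$.

\begin{lemma}\label{lem:inter}
Allow any pattern of ties. The function $\phi$ is bounded and continuous, and $\phi=\phi\circ\Gamma_*$. Suppose that $\Gamma_*(X_t)$ converges in law to $\nu$ as $t\to\infty$, uniformly over compact sets of starting points. Then $Y_k^*$ has the long-run law $\nu$, and $\Lim(\ex\bar V_k-V^*)/\alpha=\int\phi\,\dd\nu$.
\end{lemma}
\begin{proof}
By diffusion approximation and the uniform integrability in~\eqref{eq:ui}, $\phi_\alpha(z_\alpha)\to\phi(z)$ whenever $z_\alpha\to z$. So $\phi$ is bounded and continuous, and $\phi_\alpha\to\phi$ uniformly on compact sets. If $X$ solves~\eqref{eq:sde}, then so does $X+Lu$ for constant $u$. This gives $\phi=\phi\circ\Gamma_*$.

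Let $\varphi$ be bounded and Lipschitz, and let $\epsilon>0$. By~\eqref{eq:tight} there is a compact set $\mathcal K$ with $\limsup_k\pr[Y^*_k\notin\mathcal K]\le\epsilon$ for all small $\alpha$. Choose $T$ so that $|\ex^z\varphi(\Gamma_*(X_T))-\int\varphi\,\dd\nu|\le\epsilon$ on $\mathcal K$. By~\eqref{eq:red} and diffusion approximation,
\[
\limsup_{\alpha\downarrow0}\;\limsup_k\Big|\ex\varphi(Y_k^*)-\int\varphi\,\dd\nu\Big|\le(1+2\sup|\varphi|)\,\epsilon .
\]
This identifies the long-run law. By~\eqref{eq:tight} and approximation on compact sets, $\Lim\ex\phi_\alpha(Y_k^*)=\int\phi\,\dd\nu$. The last claim follows from~\eqref{eq:bias} by averaging over blocks.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\dd D=\delta\,\dd t+\sigma\,\dd W+\varsigma D\,\dd B$ be the scalar case of~\eqref{eq:lin}, with $\sigma>0$, and put $\lambda=\pi\delta/(\sigma\varsigma)$. Then $D_\infty$ has a density, the function $\psi(u)=\ex^uD_1^+-u^+$ is bounded and continuous, and
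\[
\pr[D_\infty>0]=\frac1{1+\ee^{-\lambda}},\qquad \ex\psi(D_\infty)=\frac{\delta}{1-\ee^{-2\lambda}} .
\]
At $\delta=0$ the formulas are read by continuity.
\end{lemma}
\begin{proof}
By~\cite[Theorem~3.3]{MY05} and symmetry, $\int_0^\infty\ee^{B_t-t/2}(\dd W_t+g\,\dd t)$ has a density proportional to $\ee^{2g\arctan u}/(1+u^2)$ for every real $g$. By Brownian scaling, $\varsigma D_\infty/\sigma$ has this law with $g=\delta/(\sigma\varsigma)$. Hence $\frac2\pi\arctan(\varsigma D_\infty/\sigma)$ has the density $\lambda\ee^{\lambda u}/(2\sinh\lambda)$ on $(-1,1)$. Integrating over $(0,1)$ gives the first formula. We also see that the density $p$ of $D_\infty$ is continuous, with $p(0)=\delta/(\sigma^2\sinh\lambda)$.

The function $\psi$ is Lipschitz, since $D_1$ is affine in $D_0$ with slope $H_1$. Let $\varphi_\epsilon$ be the convolution of $u^+$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. Then $|\varphi_\epsilon(u)-u^+|\le\epsilon$, and
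\[
\mathcal L\varphi_\epsilon(u)=\delta\varphi_\epsilon'(u)+\tfrac12(\sigma^2+\varsigma^2u^2)\varphi_\epsilon''(u)
\]
is bounded. By It\^o's formula, $\psi(u)$ is within $2\epsilon$ of $\ex^u\int_0^1\mathcal L\varphi_\epsilon(D_t)\,\dd t$. So $\psi$ is bounded. By invariance, $\ex\psi(D_\infty)$ is within $2\epsilon$ of $\ex\mathcal L\varphi_\epsilon(D_\infty)$. Letting $\epsilon\to0$ gives
\[
\ex\psi(D_\infty)=\delta\,\pr[D_\infty>0]+\tfrac12\sigma^2p(0)
=\frac{\delta(\ee^\lambda-1)}{2\sinh\lambda}+\frac{\delta}{2\sinh\lambda}=\frac\delta{1-\ee^{-2\lambda}} .\qedhere
\]
\end{proof}

We now prove the theorem. Since $\ip{c}{Lu}=0$, we have $\ip{c}{\Gamma_*(z)}=\ip{c}{z}$. The vector $\Gamma_*(z)$ is nonpositive, vanishes outside $\{i_1,i_2\}$, and vanishes at one of these two pairs at least. Also $c(i_1)>0>c(i_2)$. So the only possibly nonzero entry of $\Gamma_*(z)$ is $\ip{c}{z}/c(i_2)$ at $i_2$ if $\ip{c}{z}>0$, and $\ip{c}{z}/c(i_1)$ at $i_1$ otherwise. In particular, $\Gamma_*(z)$ is a Lipschitz function of $\ip{c}{z}$. By~\eqref{eq:sde}, the process $D=\ip{c}{X}$ satisfies
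\[
\dd D=\ip{c}{h}\,\dd t+\ip{c}{\Sigma^{1/2}\dd W}+D\big(\one_{\{D>0\}}\dd\Theta(i_2)+\one_{\{D\le0\}}\dd\Theta(i_1)\big).
\]
By L\'evy's characterization, the last bracket is the differential of a Brownian motion with variance $s^2d_0$ per unit time, independent of $W$. Thus $D$ is the process of Lemma~\ref{lem:scalar}, with
\[
\delta=\ip{c}{h}=\frac{v_1-v_2}\alpha,\qquad\sigma^2=\ip{c}{\Sigma c},\qquad\varsigma^2=s^2d_0,\qquad\lambda=\frac{v_1-v_2}{\tau}.
\]
Lemma~\ref{lem:inter} applies, and the long-run law of $\ip{c}{Y_k^*}$ is that of $D_\infty$. Outside $\cB_k$, the greedy policy is $f^1$ if $\ip{c}{Y_k^*}>0$ and $f^2$ if $\ip{c}{Y_k^*}<0$. Since $D_\infty$ has no atom, \eqref{eq:boltz} follows.

Finally, $F_*(z)(x_0)=\ip{\mu_{f^2}^{x_0}}{z}+\ip{c}{z}^+$ and $\ex^zX_1=z+h$. Hence $\phi(z)(x_0)=\ip{\mu_{f^2}^{x_0}}{h}+\psi(\ip{c}{z})$. By the two lemmas, every limit point of $\ex\bar V_k(x_0)$ is within $o(\alpha)$ of
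\[
v_2+\frac{v_1-v_2}{1-\ee^{-2\lambda}}=\frac{v_1+v_2}2+\frac{v_1-v_2}2\coth\lambda ,
\]
which is~\eqref{eq:coth}. \qed

\subsection{Proof of Theorem~\ref{thm:sync}}\label{app:sync}

With synchronous updates, every coordinate of $\Theta$ equals $sB$ for one scalar Brownian motion $B$. Let $\tilde X$ solve~\eqref{eq:lin} with $g=h$ and $\varsigma=s$, and set
\[
X_t=\tilde X_t-L\int_0^tsF_*(\tilde X_u)\,\dd B_u .
\]
Then $\Gamma_*(X_t)=\Gamma_*(\tilde X_t)$, and~\eqref{eq:dec} shows that $X$ solves~\eqref{eq:sde}. The stochastic integral is a martingale, so $\ex F_*(X_t)=\ex F_*(\tilde X_t)$. Lemma~\ref{lem:inter} applies, with $\nu$ the law of
\[
\Gamma_*(\tilde X_\infty)=A_\infty\,\Gamma_*\big(h+S_\infty\Sigma^{1/2}N\big).
\]

\paragraph{The policy.}
Let $N_1$ be a scalar standard Gaussian independent of $B$. Lemma~\ref{lem:scalar} with $\sigma=1$ says that $\pr[\delta+S_\infty N_1>0]=1/(1+\ee^{-\pi\delta/s})$ for every $\delta$. So $S_\infty N_1$ has the law of $(s/\pi)\ell$. Taking linear functionals, we find that $S_\infty\Sigma^{1/2}N$ has the law of $(s/\pi)\Lambda$.

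For $f\in\Pi^*$, let $O_f$ be the open set of vectors that are negative at all optimal pairs not used by $f$. Then $\Gamma_*(z)\in O_f$ exactly when $f$ is the unique optimal policy of $\cM^*(z)$. Suppose that two policies $f,f'$ differ at $x$ and are both optimal in $\cM^*(z)$. Then $\ip{\mu_f^x-\mu_{f'}^x}{z}=0$, and the coefficient of $z(x,f(x))$ in this equation is at least one. Under the assumption on $\sigma$, the equation has probability zero for $z=h+(s/\pi)\Lambda$. Hence $\nu(O_f)$ equals the right side of~\eqref{eq:syncpolicy}, and $\sum_f\nu(O_f)=1$.

Outside $\cB_k$, the event $Y_k^*\in O_f$ implies $f_k=f$. Since $O_f$ is open,
\[
\liminf_{\alpha\downarrow0}\;\liminf_k\pr[f_k=f]\ge\nu(O_f).
\]
These lower bounds sum to one, which proves~\eqref{eq:syncpolicy}.

\paragraph{The value.}
Start $\tilde X$ at $0$ and let $t\to\infty$ through the integers. By the Markov property, $\ex F_*(X_t)=\sum_{j<t}\ex\phi(\Gamma_*(X_j))$. Since $\ex A_t=t$, the weight $A_t/t$ defines a probability measure. Write $\tilde\ex_t$ for its expectation. Under this measure $N$ is still standard Gaussian and independent of $S_t$. By~\eqref{eq:linlaw} and homogeneity,
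\begin{equation}\label{eq:tilt}
\int\phi\,\dd\nu=\lim_t\frac{\ex F_*(\tilde X_t)}{t}=\lim_t\tilde\ex_tF_*\big(h+S_t\Sigma^{1/2}N\big).
\end{equation}
Apply the same computation to the scalar process of Lemma~\ref{lem:scalar}, with $\sigma=1$ and $\varsigma=s$. It gives
\[
\lim_t\tilde\ex_t(\delta+S_tN_1)^+=\ex\psi(D_\infty)=\frac{\delta}{1-\ee^{-2\pi\delta/s}}\qquad\text{for every }\delta .
\]
For independent standard logistic variables $\ell$ and $\ell'$, symmetry and the substitution $w=\ee^v$ give
\begin{equation}\label{eq:call}
\ex(u+\ell+\ell')^+=\int_{\Reals}\pr[\ell'<v]\,\pr[\ell>v-u]\,\dd v
=\int_0^\infty\frac{\dd w}{(1+w)(1+w\ee^{-u})}=\frac{u}{1-\ee^{-u}} .
\end{equation}
Therefore $\tilde\ex_t(\delta+S_tN_1)^+\to\ex\big(\delta+\frac s{2\pi}(\ell+\ell')\big)^+$ for every $\delta$. These functions of $\delta$ are convex and the limit is differentiable, so the derivatives converge. In other words, $S_tN_1$ converges in law to $\frac s{2\pi}(\ell+\ell')$ under the weighted measures. The case $\delta=0$ and symmetry give convergence of the first absolute moments, and hence uniform integrability.

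By the Cram\'er--Wold theorem, $S_t\Sigma^{1/2}N$ converges in law to $\frac s{2\pi}(\Lambda+\Lambda')$ under the same measures, and its coordinates are uniformly integrable. As $F_*$ is Lipschitz, the limit in~\eqref{eq:tilt} equals $\ex F_*\big(h+\frac s{2\pi}(\Lambda+\Lambda')\big)$. Lemma~\ref{lem:inter} now gives~\eqref{eq:syncvalue}. \qed

\end{document}
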